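# The Communication Cost of Converged $k$-Means on General Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm for $k$-means is normally run until its centers stop moving. We ask how much a network must communicate to reach such a state, by any method. Call centers $\epsilon$-stable if moving them to the means of their clusters saves at most an $\epsilon$ fraction of the cost. Consider a connected graph with $n$ nodes and diameter $D$, and let $\mathcal N(r)$ be the largest number of nodes at pairwise distance at least $r$. We find $\epsilon$-stable, nearly optimal centers with

$$n+\max_{1\le r\le D}\min\Big\{\frac r\epsilon,\ \frac{D^{1/5}\,(r^2\mathcal N(r))^{2/5}}{\epsilon^{3/5}}\Big\}$$

bits, up to factors polynomial in $k$, the dimension and logarithms. This improves polynomially on distributed Lloyd iterations, on coresets, and on the two combined. When $1/\epsilon$ is polynomial in $n$, we prove that the bound is optimal on every graph up to a factor $n^{o(1)}$, already for two centers in logarithmic dimension.

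## 1 Introduction

Data held at the nodes of a network is usually clustered in one of two ways. The nodes can run Lloyd's algorithm together, aggregating cluster sizes and sums in every iteration [12]. Or they can build a small weighted summary, called a coreset, and send it to one node. Balcan, Ehrlich and Liang [5] developed the second approach for arbitrary communication graphs. They noted that the cost of the first depends on how many iterations are needed.

The two approaches promise different things. A coreset controls the objective value. Lloyd's algorithm returns centers that are close to the means of their own clusters in the full data. In this paper, we determine the price of the second guarantee.

Let $\mathcal C=\mathcal C(G,\epsilon)$ be the expression in the abstract, with $r$ ranging over integers. Section 3 gives a protocol that finds an $\epsilon$-stable $(1+\epsilon^{3/10})$-approximation with about $\mathcal C$ bits. Section 4 shows that about $\mathcal C$ bits are necessary, even for a constant approximation ratio. The lower bound allows arbitrary randomized, interactive protocols.

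**Comparison to Other Distributed Algorithms:** Starting from a constant approximation, Lloyd's algorithm becomes $\epsilon$-stable within $O(1/\epsilon)$ iterations, each involving all $n$ nodes. A $(1+\epsilon)$-approximation is also $\epsilon$-stable, so an $O(\epsilon)$-coreset suffices. The best general coresets have at least quadratic size in $1/\epsilon$ [9], and the most efficient distributed construction is due to Cohen-Addad, Wang, Woodruff and Zhou [10]. One can also start Lloyd's algorithm from a coarser coreset, which after balancing costs $n+D^{1/3}n^{2/3}\epsilon^{-2/3}$.

The table omits an additive $n$ and factors polynomial in $k$, the dimension and logarithms.

| Network | Lloyd | Coreset | Coreset, then Lloyd | This paper |
|---|---|---|---|---|
| Star | $n/\epsilon$ | $\epsilon^{-2}$ | $n^{2/3}\epsilon^{-2/3}$ | $n^{2/5}\epsilon^{-3/5}$ |
| Square grid | $n/\epsilon$ | $n^{1/2}\epsilon^{-2}$ | $n^{5/6}\epsilon^{-2/3}$ | $n^{1/2}\epsilon^{-3/5}$ |
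| Spider with $\sqrt n$ equal legs | $n/\epsilon$ | $n^{1/2}\epsilon^{-2}$ | $n^{5/6}\epsilon^{-2/3}$ | $n^{7/10}\epsilon^{-3/5}$ |
| Path | $n/\epsilon$ | $n\epsilon^{-2}$ | $n\epsilon^{-2/3}$ | $n\epsilon^{-3/5}$ |

The middle rows show that the size and diameter of a network do not determine the cost.

Our results concern communication only. The protocol solves one small $k$-means instance exactly, and we do not optimize its dependence on $k$ or the dimension. The lower bound does not cover a fixed network with $\epsilon\to0$. Section 5 credits the techniques we build on.

## 2 Preliminaries

Each node of a connected graph $G$ with $n\ge2$ nodes holds a multiset of points in $\{-\Delta,\dots,\Delta\}^d$. Their union is $P$. For centers $\mathbf x=(x_1,\dots,x_k)$ with $k\ge2$, let
$$\mathrm{cost}(p,\mathbf x)=\min_i|p-x_i|^2,\qquad \mathrm{cost}(\mathbf x)=\sum_{p\in P}\mathrm{cost}(p,\mathbf x).$$
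The minimum cost is $\mathrm{OPT}$. Let $C_i(\mathbf x)$ be the cluster of $x_i$, with ties broken by index. Write $n_i(\mathbf x)$ for its size and $\mu_i(\mathbf x)$ for its mean.

**Definition 1 (stable centers).** The centers $\mathbf x$ are *$\epsilon$-stable* if
$$\sum_i n_i(\mathbf x)\,|x_i-\mu_i(\mathbf x)|^2\le\epsilon\,\mathrm{cost}(\mathbf x).$$

Empty clusters contribute zero. Stability alone could be achieved by leaving $k-1$ clusters empty, so we always require an approximation guarantee too.

Nodes exchange messages asynchronously along edges. A designated root starts the protocol and produces the output. Every other message is sent in response to a received one, and the protocol must work for every delivery order. We count the total number of bits. Local computation and public randomness are free.

### 2.1 Sampling

Let $S$ consist of $s\ge2$ independent draws from a positive distribution $\pi$ on $P$. It estimates $\sum_pf(p)$ by $\hat f=\sum_{p\in S}f(p)/(s\pi_p)$.

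**Lemma 1 ([16, 13]).** Consider a family of functions $f:P\to\mathbb R$ with at most $q$ real parameters. Suppose that for each $p$ and $t$, the conditions $\pm f(p)\ge Mt$ are Boolean combinations of at most $q$ polynomial inequalities of bounded degree in $M$ and the parameters. Then, with probability at least $1-\delta$, all $f$ and $M$ with $|f|\le M\pi$ satisfy
$$\Big|\hat f-\sum_pf(p)\Big|\le\sqrt{\Gamma M\|f\|_1/s}+\Gamma M/s,\qquad \Gamma=q^{O(1)}\log(s/\delta).$$

This is the relative deviation bound of [16], applied to the positive and negative parts of $f/(M\pi)$, with the pseudo-dimension bounded by [13]. Every family used below has $q=(kd)^{O(1)}$.

## 3 Lloyd Steps from Nested Samples

In this section, $\mathrm{poly}$ denotes a polynomial in $k$, $d$ and $\log(n|P|\Delta/\epsilon)$.

For intuition, suppose the centers move a normalized distance $h$. Typically only an $h$ fraction of the points change clusters, so $s$ samples estimate the *change* in the Lloyd step with error $\sqrt{h/s}$. We can tolerate error $\sqrt\epsilon$, so old statistics remain usable up to distance $h=\epsilon s$. We therefore keep a small sample at the root and larger samples nearer to the data, and consult the larger ones less often. If unusually many points lie near a cluster boundary, a random perturbation makes progress instead.

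**Theorem 1.** For every connected graph $G$ and $\epsilon\in(0,1)$, there is a protocol that communicates $\mathrm{poly}\cdot\mathcal C(G,\epsilon)$ bits and, with probability at least $0.9$, outputs an $\epsilon$-stable $(1+\epsilon^{3/10})$-approximation.

**Norms.** If $\mathrm{OPT}=0$, the seeding step below finds an optimal solution. Otherwise we normalize $\mathrm{OPT}=1$ in the analysis. Put $\eta=\sqrt\epsilon$ and
$$\|\mathbf v\|_{\mathbf x}^2=\sum_i n_i(\mathbf x)|v_i|^2,\qquad \|\mathbf g\|_{\mathbf x,*}^2=\sum_i\frac{|g_i|^2}{n_i(\mathbf x)},\qquad g_i(\mathbf x;\mathbf y)=\sum_{p\in C_i(\mathbf x)}(p-y_i).$$
Then $\mathbf y$ is $\epsilon$-stable whenever $\|\mathbf g(\mathbf y;\mathbf y)\|_{\mathbf y,*}\le\eta$.

**Probes.** Let $K=9\sqrt d$. A *probe pair of radius $h$* at $\mathbf x$ consists of the solutions $\mathbf z^\pm$ obtained by moving one center $x_i$ by $\pm a$ along a coordinate axis, where $a\sqrt{n_i(\mathbf x)}\in[Kh,2Kh]$. We use one pair for each center and axis.

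For $p\in C_j(\mathbf x)$, let $b_p(\mathbf z)=|p-z_j|^2-\mathrm{cost}(p,\mathbf z)\ge0$. The *saving* of the pair is $J=\sum_p(b_p(\mathbf z^+)+b_p(\mathbf z^-))$. Expanding squares gives
$$\tfrac12\big(\mathrm{cost}(\mathbf z^+)+\mathrm{cost}(\mathbf z^-)\big)=\mathrm{cost}(\mathbf x)+n_i(\mathbf x)a^2-J/2.\tag{1}$$

**Nets.** Let $m$ be the least integer with $2^m>D$, and let $V_0$ be the set of all nodes. For $l=1,\dots,m$, let $V_l$ be a maximal subset of $V_{l-1}$ that contains the root and has pairwise distances at least $2^l$. Each node of $V_{l-1}$ has a parent in $V_l$ at distance less than $2^l$, and $V_m$ is the root alone. Set
$$h_l=\epsilon\,\mathcal C/2^l,\qquad s_l=\lceil\Lambda h_l/\epsilon\rceil.$$

We choose a small threshold $h_*=1/\mathrm{poly}$ first and a large $\Lambda=\mathrm{poly}$ afterwards. Let $l_0$ be the largest $l\in\{1,\dots,m\}$ with $h_l>h_*$, or $0$ if there is none. Taking $r=D$ shows that $\mathcal C\ge D\epsilon^{-3/5}$, so every $h_l\ge\eta/2$.

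---

**Algorithm 1: Distributed search for stable centers**

**Round 1.** Compute centers $A$ by $k$-means++ seeding [2]. If $p$ lies in a cluster of $A$ of size $n_p$, set
$$\pi_p=\frac{\mathrm{cost}(p,A)}{2\,\mathrm{cost}(A)}+\frac1{2kn_p}.$$

**Round 2.** For $l=1,\dots,m$, draw a sample $S_l$ of size $s_l$ from $\pi$. Send each sampled point to the ancestor of its node in $V_l$. Write $\hat{\mathbf g}^l$ for the estimate of $\mathbf g$ from $S_l$, and put $\hat{\mathbf g}^0=\mathbf g$.

**Search.** The root starts from an optimal solution $\mathbf y$ for the weighted sample $S_m$. It uses $S_m$ to estimate $\mathrm{OPT}$, cluster sizes, norms and savings. It repeats the following steps.

1. If some probe pair at $\mathbf y$ of radius $h_l$, with $l>l_0$, has estimated saving at least $20K^2h_l^2$, move to a random member of the pair and repeat this step.
2. Update the reference solutions $\mathbf x^{l_0},\dots,\mathbf x^m$. The first time, set all of them to $\mathbf y$. Later, find the least $l>l_0$, if any, such that the path travelled since $\mathbf x^{l-1}$ was set has estimated length above $h_l/2$. Reset $\mathbf x^{l-1},\dots,\mathbf x^{m-1}$ to $\mathbf y$. Always set $\mathbf x^m=\mathbf y$.
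3. Compute
$$\hat{\mathbf g}=\hat{\mathbf g}^{l_0}(\mathbf x^{l_0};\mathbf y)+\sum_{l>l_0}\big[\hat{\mathbf g}^l(\mathbf x^l;\mathbf y)-\hat{\mathbf g}^l(\mathbf x^{l-1};\mathbf y)\big].\tag{2}$$
If its estimated dual norm is at most $\eta/2$, output $\mathbf y$. Otherwise add $\hat g_i/\hat n_i$ to each $y_i$.

---

The length of a step is measured in the norm at its starting point. Iterates and transmitted sums are rounded to inverse polynomial precision in $nkd|P|\Delta/\epsilon$. A nonzero optimum for integer data is at least $1/2$, so the slack in the estimates below absorbs this rounding.

### 3.1 Proof of Theorem 1: nearly optimal centers

The seeding has expected cost $O(\log k)$ [2], so $\mathrm{cost}(A)=O(\log k)$ with probability $0.99$. If $a$ is the center of $p$ in $A$, the triangle inequality gives
$$\mathrm{cost}(p,\mathbf x)\le2\,\mathrm{cost}(p,A)+2\,\mathrm{cost}(a,\mathbf x),\qquad n_p\,\mathrm{cost}(a,\mathbf x)\le2\,\mathrm{cost}(A)+2\,\mathrm{cost}(\mathbf x).$$
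Hence every set $\mathbf x$ of at most $k$ centers satisfies
$$\mathrm{cost}(p,\mathbf x)\le\mathrm{poly}\cdot\pi_p\,\mathrm{cost}(\mathbf x).\tag{3}$$

Let $\kappa=1/(2kd(1+\ln|P|))$, and call $\mathbf x$ *good* if $\mathrm{cost}(\mathbf x)\le1+\kappa/4$. Write $n_i=n_i(\mathbf x)$ and $R_i=\min_{j\ne i}|x_i-x_j|$.

**Lemma 2.** If $\mathbf x$ is good, then $n_iR_i^2\ge\kappa/4$. Also $1/n_i\le\mathrm{poly}\cdot\pi_p$ for all $p\in C_i(\mathbf x)$.

*Proof.* We first show that any $k-1$ centers cost at least $1+\kappa$. Some cluster and coordinate carry a $1/(kd)$ fraction of their cost. Sort the corresponding deviations from the center as $|v_1|\ge|v_2|\ge\cdots$. For some $t$ we have $tv_t^2\ge\sum_jv_j^2/(1+\ln|P|)$. At least half of $v_1,\dots,v_t$ share a sign, and a new center displaced by $|v_t|$ in that direction saves at least $tv_t^2/2$. This is at least a $\kappa$ fraction of the cost, and what remains is at least $1$.

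Now delete $x_i$ to obtain $\mathbf x'$, and assign its cluster to the nearest other center. Since $n_i|x_i-\mu_i|^2\le\mathrm{cost}(\mathbf x)-1\le\kappa/4$, we get
$$1+\kappa\le\mathrm{cost}(\mathbf x')\le1+\kappa/2+2n_iR_i^2.$$
This proves the first claim and shows that $\mathrm{cost}(\mathbf x')\le\mathrm{poly}\cdot n_iR_i^2$. Every $p\in C_i(\mathbf x)$ has $\mathrm{cost}(p,\mathbf x')\ge R_i^2/4$, so (3) gives the second claim. ∎

**Lemma 3.** Let $\mathbf x$ be good and $h\le h_*$.

(a) Every probe $\mathbf z$ of radius $h$ has $b_p(\mathbf z)\le\mathrm{poly}\cdot h\pi_p$.

(b) Suppose all probe pairs of radius $h$ have saving at most $42K^2h^2$. Let $\mathbf y,\mathbf y'$ be within distance $h$ of $\mathbf x$ in $\|\cdot\|_{\mathbf x}$. Then $n_i(\mathbf y)\in[n_i/2,2n_i]$. Moreover, each coordinate $f$ of
$$p\mapsto\big(\mathbf 1[p\in C_i(\mathbf y')]-\mathbf 1[p\in C_i(\mathbf x)]\big)(p-y_i)/\sqrt{n_i}$$
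satisfies $|f|\le\mathrm{poly}\cdot\pi$ and $\|f\|_1\le\mathrm{poly}\cdot h$.

*Proof.* Put $\rho_i=h/\sqrt{n_i}$ and $\theta=2h/\sqrt\kappa$. Lemma 2 gives $\rho_i\le\theta R_i$.

Suppose each center $x_i$ moves by at most $\theta'R_i$, where $\theta'\le1/4$, and $p$ switches from cluster $j$ to $j'$. Let $r=|p-x_j|$ and $R=|x_j-x_{j'}|$. Then $R\le2r+2\theta'R$, so
$$R_j,R_{j'}\le R\le4r.\tag{4}$$
It follows that $b_p\le r^2[(1+4\theta')^2-(1-4\theta')^2]=16\theta'r^2$. Taking $\theta'=2K\theta$ and using (3) proves (a).

For (b), let $p$ switch from $j$ to $j'$ between $\mathbf x$ and $\mathbf y'$. Put $\rho=\max(\rho_j,\rho_{j'})$ and $u_p=\rho r$. By (4), $\rho\le4\theta r$. Since $|p-x_{j'}|\le r+2\rho$, the original margin $|p-x_{j'}|^2-r^2$ is at most $8u_p$.

Probe the center that attains $\rho$, along the axis best aligned with its direction to $p$. Move it away from $p$ if it is $x_j$, and toward $p$ otherwise. For small $h_*$ we have $a\le r/\sqrt d$, so the margin falls by at least $2ar/\sqrt d-a^2\ge9u_p$. Thus $b_p(\mathbf z)\ge u_p$ for some probe $\mathbf z$. Summing over the switching points gives
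$$\sum_pu_p\le42kdK^2h^2.$$

By (4), a point entering or leaving cluster $i$ has $u_p\ge\rho_iR_i/4\ge h^2/(4\theta n_i)$. There are therefore at most $\mathrm{poly}\cdot\theta n_i\le n_i/2$ such points. The same argument applies to $\mathbf y$.

Finally, such a point has $|p-y_i|\le r+3\rho\le4r$. Hence $|f(p)|\le4u_p/h\le16\theta r^2/h$, which gives both bounds on $f$. ∎

### 3.2 Proof of Theorem 1: progress and communication

Condition on Lemma 1 holding for all the samples, which has probability $0.99$. By (3), the initial solution costs at most $1+\beta$, where $\beta=\mathrm{poly}/\sqrt{s_m}$. For large $\Lambda$,
$$100\beta\le(\kappa/4)\sqrt{D/\mathcal C}.$$
By (3) and Lemma 2, the root knows $\mathrm{OPT}$ and the cluster sizes of good solutions within $1\%$. We analyze the search up to the first iterate that is not good.

**Probe steps.** We have $s_m\ge\Lambda/(4h_m)$. By Lemmas 1 and 3(a), a saving $J$ at radius $h_l$ is estimated within $J/2+h_l^2$. So a pair chosen in step 1 has $J\ge12K^2h_l^2$. By (1), the expected decrease in cost is at least $2K^2h_l^2$, which is at least $\eta$ times the step length.

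If no pair is chosen, all savings at radius $h_l$ are at most $42K^2h_l^2$. In particular, every reference solution satisfies the hypothesis of Lemma 3(b) at all radii $h_l$ with $l>l_0$.

**Lloyd steps.** In step 3, both $\mathbf x^l$ and $\mathbf y$ lie on a path from $\mathbf x^{l-1}$ of true length at most $0.55h_l$. Induction along this path with Lemma 3(b) shows that it stays within $h_l$ of $\mathbf x^{l-1}$. The norms along it agree with $\|\cdot\|_{\mathbf x^{l-1}}$ within a factor $\sqrt2$.

Lemmas 1 and 3(b) now bound the dual norm of the error in the $l$-th bracket of (2) by
$$\mathrm{poly}\cdot\big(\sqrt{h_l/s_l}+1/s_l\big)\le\mathrm{poly}\cdot\eta/\sqrt\Lambda.$$

The first term of (2) is exact if $l_0=0$. Otherwise write $\mathbf x=\mathbf x^{l_0}$. For $p\in C_i(\mathbf x)$,
$$|p-y_i|/\sqrt{n_i}\le\mathrm{cost}(p,\mathbf x)+2/n_i\le\mathrm{poly}\cdot\pi_p.$$
The error of this term is therefore at most $\mathrm{poly}/\sqrt{s_{l_0}}\le\mathrm{poly}\cdot\eta/\sqrt{\Lambda h_*}$.

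With exact values, (2) telescopes to $\mathbf g=\mathbf g(\mathbf y;\mathbf y)$. So $\|\hat{\mathbf g}-\mathbf g\|_{\mathbf y,*}\le\eta/100$ for large $\Lambda$, and the output is $\epsilon$-stable.

If the root does not stop, the exact Lloyd step $\mathbf v^*$ has norm at least $\eta/3$, and the step $\mathbf v$ actually taken has $\|\mathbf v-\mathbf v^*\|_{\mathbf y}\le\|\mathbf v^*\|_{\mathbf y}/5$. The cost falls by at least
$$\|\mathbf v^*\|_{\mathbf y}^2-\|\mathbf v-\mathbf v^*\|_{\mathbf y}^2\ge\eta\|\mathbf v\|_{\mathbf y}/4.$$

**Path length.** We have shown that $\mathrm{cost}(\mathbf y)-1+(\eta/4)\cdot(\text{length so far})$ is a nonnegative supermartingale. With probability $0.99$ it never exceeds $100\beta$. In that case all iterates are good, and the total length is at most $400\beta/\eta$. Every step has length $\Omega(\eta)$, so the search stops. The final cost is at most $1+\sqrt{D/\mathcal C}\le1+\epsilon^{3/10}$.

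**Communication.** Seeding, and dividing the sample sizes among the nodes, cost $\mathrm{poly}\cdot n$ bits on a spanning tree. Each point of $S_l$ travels less than $2^{l+1}$ edges, so the samples cost $\mathrm{poly}\cdot\mathcal C$.

Each term of (2) is determined by $\mathbf y$ and by weighted cluster sizes and sums, which the root stores. When step 2 selects $l$, only the term using $S_{l-1}$ needs communication. The later terms are zero or are computed at the root. One broadcast and aggregation over $V_{l-1}$ uses at most $\sum_{i=l-1}^{m-1}2^{i+1}\mathcal N(2^i)$ edges.

Disjoint balls give $r\mathcal N(r)\le2n$, so the first evaluation costs $\mathrm{poly}\cdot n$. After that, the index $l$ is selected $O(\beta/(\eta h_l))$ times. The total is
$$\mathrm{poly}\cdot\sum_{i=l_0}^{m-1}\frac{4^i\mathcal N(2^i)\sqrt D}{\epsilon^{3/2}\,\mathcal C^{3/2}}.$$
For these $i$ we have $h_{i+1}\le h_*<1/2$, that is, $2^i/\epsilon>\mathcal C$. The definition of $\mathcal C$ then forces $4^i\mathcal N(2^i)\sqrt D\,\epsilon^{-3/2}\le\mathcal C^{5/2}$. Every summand is at most $\mathcal C$. Aborting any run that exceeds this budget completes the proof. ∎

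## 4 A Matching Lower Bound on Every Topology

**Theorem 2.** Fix $\delta>0$, $a\ge1$, $\alpha\ge1$ and $k\ge2$. Let $G$ be any connected graph with sufficiently many nodes, and let $n^{-a}\le\epsilon<1$. A protocol that finds an $\epsilon$-stable $\alpha$-approximation with probability $0.9$ must communicate at least $n^{-\delta}\,\mathcal C(G,\epsilon)$ bits in the worst case. This holds for inputs with $d=O(\log n)$ and $|P|,\Delta\le n^{O(1)}$.

We first define a search problem and show that it is hard for players who see noisy copies of its input. We then build a smooth function whose nearly stationary points all reveal the answer, and express it as a sum over the players. Next we turn the summands into point sets. The graph enters only in the last step.

Notation is local to this section and the appendix. The parameters are:

- a large power of eight $B=n^{\Theta(1)}$;
- bounded integers $1\le j_0<\ell$;
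- an integer $N$ with $B^{10c}\le N\le n$, where $c\ge15$ is a large absolute constant.

Put $s=NB^\ell$ and $\mu=\lfloor\log_Bs\rfloor-2j_0$, and assume $\mu\ge1$. The exponent in $B^{O(1)}$ is always an **absolute** constant. Other implied constants may depend on $\delta,a,\alpha,k$, and $\tilde O$ also hides powers of $\log B$.

### 4.1 Proof of Theorem 2: a search problem

There is an array for every word $w=(i_1,\dots,i_j)\in\{0,\dots,B-1\}^j$, where the *level* $j$ runs from $1$ to $\ell$. Levels $j\le j_0$ are *far*, and the others are *near*. Cells are indexed by vectors of base-$B$ digits. There are $\mu$ digits at far levels and $\ell-j+1$ digits at near levels. Let $M_w$ be the number of cells.

The *predecessors* of $w$ are $w^-=(i_1,\dots,i_j-1)$, if $i_j>0$, and $w^\downarrow=(w,B-1)$, if $j<\ell$. This defines a tree directed toward the *final* word $(B-1)$.

Each array has a *key* $q_w$, which is the index of one of its cells. Arrays without predecessors have key $0$. All other keys are independent and uniform. Every cell is zero except the key cell, which holds three fields:

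- a flag equal to $1$;
- the key $q_{w^-}$, if $w^-$ exists;
- a *share*. The shares of the predecessors of each word $v$ are uniform subject to having bitwise XOR equal to $q_v$.

The task is to find the final key.

Encode each bit $b$ of each cell by two signs $(Z',(2b-1)Z')$, with an independent uniform $Z'$. Call the resulting vector $Z$. There are $N$ near players and $B^{10c}$ far players. Let $N_i$ be the size of the group of player $i$, and put $\rho_i=B^c/\sqrt{N_i}$. For every sign $e$ at its group's levels, the player receives an independent $X_{i,e}\in\{\pm1\}$ with mean $\rho_iZ_e$.

Let $\bar X_e=\sum_iX_{i,e}/(N_i\rho_i)$. By Hoeffding's inequality, with probability $1-o(1)$,
$$|\bar X_e-Z_e|\le B^{1-c}\quad\text{for all }e.\tag{5}$$

**Lemma 4.** Suppose the players communicate on a shared blackboard. If in expectation the near players write at most $sB^{-2c-10}$ bits and the far players write at most $B^{\mu-10}$ bits, then they find the final key with probability $o(1)$.

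*Proof.* Regard the public coins as known. A prefix of the transcript restricts each input $X_i$ to a set $\mathcal R_i$. For a sign vector $Y$, define
$$m_{i,e}^Y=\mathbb E_Y[X_{i,e}\mid X_i\in\mathcal R_i]-\rho_iY_e,\qquad I_e^Y=\sum_i\rho_i^2(m^Y_{i,e})^2,$$
where $\mathbb E_Y$ refers to inputs generated from $Y$. Under that law, $m^Y_{i,e}$ is a martingale and $I^Y_e$ is a submartingale. One written bit changes $I^Y_e$ by at most $4B^{-8c}$.

By Pinsker's inequality and independence of the coordinates, $\sum_e(m_{i,e}^Y)^2$ is at most twice the relative entropy of the posterior of $X_i$ from its prior. The expectation of that relative entropy is at most the expected number of bits written by player $i$.

*Choosing a path.* Let $\gamma$ be the path from a word $w$ of level $\ell$ to the final word. Put
$$\bar I^Y=\sum_{e\text{ in array }w}I^Y_e+\sum_{v\in\gamma\setminus\{w\}}\frac1{M_v}\sum_{e\text{ in array }v}I_e^Y.$$
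For a uniformly random $w$, a word of level $j$ lies on $\gamma$ with probability at most $B^{1-j}$. So the expected coefficient of a near sign is at most $2B^{-\ell}$, and that of a far sign is at most $B^{-\mu}$. We can therefore fix $\gamma$ so that $\mathbb E\bar I^Z=O(B^{-10})$ at the end of the protocol. By Doob's inequality, $\bar I^Z\le B^{-9}$ throughout with probability $1-o(1)$.

*Erasing the path.* Let $E$ be the set of signs in the key cells on $\gamma$, so $|E|\le B^2$. From now on, let $Y$ be obtained from $Z$ by setting these cells to zero while keeping the signs $Z'$. Given $Y$, each key on $\gamma\setminus\{w\}$ is uniform. Indeed, its own cell, any cell storing it, and one of its shares have all been erased.

The likelihood ratio of $X_i$ under $Z$ against $Y$ is
$$L_i=\prod_e\big(1+\kappa_e(X_{i,e}-\rho_iY_e)\big),\qquad|\kappa_e|\le3\rho_i,$$
where $e$ ranges over the signs in $E$ that the player sees. Hence $|L_i-1|$ and $|m^Z_{i,e}-m^Y_{i,e}|$ are $O(\rho_iB^2)$. The coefficients in $\bar I$ sum to at most $B^2$, and $\sum_i\rho_i^4\le2B^{-6c}$. It follows that
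$$\bar I^Y\le2\bar I^Z+O(B^{6-6c}).\tag{6}$$
Let $u_i=\mathbb E_Y[L_i\mid\mathcal R_i]-1$ and $I^*=\sum_{e\in E}I^Y_e$. Expanding the product gives $u_i=\sum_e\kappa_em^Y_{i,e}+O(\rho_i^2B^4)$, so
$$\sum_iu_i^2\le O(B^2)\,I^*+O(B^{8-6c}).\tag{7}$$

*Comparing the two laws.* Stop when $\bar I^Y>B^{-8}$, when $I^*>B^{-3}$, or when the protocol ends. Let $\mathcal E$ be the event that, at this time, either $I^*>B^{-3}$ or the protocol has ended with the correct key. Let $\mathbb P$ be the true law. Let $\mathbb Q$ draw $Z$ in the same way but generate the inputs from $Y$.

Under $\mathbb Q$, given $Y$, the transcript is independent of the erased keys. At the first time that $\bar I^Y>B^{-8}$ or the protocol ends, we therefore have $\mathbb E_{\mathbb Q}I^*\le\mathbb E_{\mathbb Q}\bar I^Y\le2B^{-8}$. Doob's inequality and uniformity of the final key give $\mathbb Q(\mathcal E)\le2B^{-5}+1/B$.

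The stopped transcript has likelihood ratio $\prod_i(1+u_i)$. By (7), it has $\sum_iu_i^2\le1$. Thus
$$\mathbb E_{\mathbb Q}\prod_i(1+u_i)^2\le \exp(2)\,\mathbb E_{\mathbb Q}\prod_i(1+2u_i)=\exp(2).$$
The equality holds because each $2L_i-1$ is a probability density, so $\prod_i(1+2u_i)$ is also a likelihood ratio of stopped transcripts.

Cauchy–Schwarz now gives $\mathbb P(\mathcal E)=O(B^{-1/2})$. By (6), the condition $\bar I^Y>B^{-8}$ occurs with $\mathbb P$-probability $o(1)$. The lemma follows. ∎

### 4.2 Proof of Theorem 2: a potential function

Level $j$ has a real *clock* $t_j$ and two vector *registers* $U_j^0,U_j^1$, with one real coordinate per digit. The word $w=(i_1,\dots,i_j)$ uses $U_w=U_j^{\,i_j\bmod2}$. The *box* is the region where all variables lie in $(-4B,4B)$.

The potential will push a clock forward when its register holds the current key, and backward otherwise. To obtain the next key, the next level must complete a full run.

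We use the following smooth functions with values in $[0,1]$.

- The bump $\beta(u)=\exp(1-1/(1-16u^2))$ for $|u|<1/4$, and $0$ elsewhere. It satisfies $|\beta'(u)|\ge|u|\beta(u)$.
- A nondecreasing $\lambda$ that equals $0$ below $-0.1$ and $1$ above $0.1$. Put $\lambda_{-1}=1-\lambda$ and $\lambda_{B-1}(t)=\lambda(t-B+1)$. For $0\le i<B-1$, put $\lambda_i(t)=\lambda(t-i)-\lambda(t-i-1)$. The $\lambda_i$ sum to $1$.
- A gate $\chi$ that equals $1$ on $[-0.1,0.1]$ and is supported in $[-0.2,0.2]$. Put $\chi_w=\prod_{l\le j}\chi(t_l-i_l)$.

Define a narrow and a wide measure of closeness to the key:
$$a_w=\prod_b\beta(U_{w,b}-q_{w,b}),\qquad b_w=1-|U_w-q_w|^2/B^3.$$
Both lie in $[0,1]$ on the box. For a word ending in $-1$, set $a=1$ and $b=0$. Let $e_w=\lambda_{B-1}(t_{j+1})\,a_{w^\downarrow}$ if $j<\ell$, and $e_w=1$ if $j=\ell$.

For an absolute constant $c'$ chosen in the appendix, put $A_j=B^{j_0-c'}s^{-1/2}(B\log B)^{-j}$ and
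$$\varphi=\sum_{j=1}^\ell A_j\!\sum_{|u|=j-1}\!\chi_u\Big[-t_j+(2t_j+9B)\sum_{i=-1}^{B-1}\lambda_i(t_j)\,a_{ui}\Big]+\sum_{j=1}^\ell A_{j+1}\!\sum_{|w|=j}\chi_w\big[a_wb_{w^-}+a_{w^-}e_wb_w\big].$$

**Lemma 5.** Consider a point of the box. Suppose every variable $v$, of level $j$, satisfies $|\partial_v\varphi-f_v|\le A_jB^{-12}$. Here $f_v=0$ if $|v|\le2B$, and $vf_v\ge0$ always. Then the register of the final word rounds to the final key.

*Proof.* Call a word *on* if $a_w\ge1-B^{-3}$ and *off* if $a_w\le B^{-3}$. We prove the following by downward induction on $j$: if $|u|=j-1$ and $\chi_u=1$, then $t_j>2B$ and $(u,B-1)$ is on. The case $j=1$ is the lemma.

At the given point, each register of level $j$ occurs with a nonzero coefficient for at most one word $w$. It occurs through $a_w$ and $b_w$, whose coefficients are nonnegative. Every such contribution to a partial derivative points toward $q_w$, and so does $-f_v$. There is no cancellation, so each contribution has magnitude at most $A_jB^{-12}$.

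We claim that the words $ui$ with $\lambda_i(t_j)$ or $\lambda_i'(t_j)$ nonzero are all on or all off. There are two cases.

- Suppose $t_j$ is farther than $0.1$ from $\{0,\dots,B-1\}$. There is one such word $w$, and it has $\lambda_i=1$. If it is not off, the bound on $\beta'$ puts each coordinate of $U_w$ within $B^{-9}$ of the key. So it is on.
- Suppose $|t_j-i|\le0.1$ and put $w=ui$. Then $\chi_w=1$, and $e_w\ge1/2$ by induction. If $w^-$ is not off, the term $A_{j+1}a_{w^-}e_wb_w$ puts each coordinate of $U_w$ within $B^{-4}$ of the key, so $w$ is on. In the same way, if $w$ is not off, the term $A_{j+1}a_wb_{w^-}$ shows that $w^-$ is on.

Now consider $\partial_{t_j}\varphi$. Since $\sum_i\lambda_i=1$, the bracket of level $j$ contributes $A_j(1+o(1))$ in the on case and $-A_j(1+o(1))$ in the off case. The gates contribute $O(BA_{j+1})=o(A_j)$. The only other contribution comes from $e_u$. It is nonnegative, and it is $O(A_jB^{-3})$ in the off case.

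In the off case we get $f_{t_j}<0$, hence $t_j<-2B$. But there the only relevant word ends in $-1$ and is on, a contradiction. In the on case we get $f_{t_j}>0$, hence $t_j>2B$. There the only relevant word is $(u,B-1)$. ∎

### 4.3 Proof of Theorem 2: splitting the potential

No player knows $\varphi$. We add variables that copy the needed cells from the averages $\bar X_e$.

**Scales.** Put
$$h_j=B^{-2-\frac23\max(j-j_0,\,0)},\qquad\eta=B^{-14}A_\ell/h_\ell.$$
A variable $v$ of level $j$ is represented by the Euclidean coordinate $x_v=h_jv$. Gradients $\nabla$ refer to these coordinates. The ratio $A_j/h_j$ decreases with $j$, so $\eta h_j\le A_jB^{-14}$.

**Addresses.** Fix a smooth $\vartheta:\mathbb R\to[0,B]$ with bounded derivatives that equals $\lfloor i/B^{1/3}\rfloor$ within $0.3$ of each $i\in\{0,\dots,B-1\}$. For $j_0<l<j$, add a variable $y_{j,l}$ of level $l$, meant to equal $\vartheta(t_l)$. For a word $w$ of level $j$, put
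$$Y_j=\sum_{j_0<l<j}B^{\frac23(j-1-l)}y_{j,l},\qquad \nu(w)=\sum_{j_0<l<j}B^{\frac23(j-1-l)}\lfloor i_l/B^{1/3}\rfloor.$$
Thus one linear form $Y_j$ carries two thirds of every earlier near digit. The appendix uses this to obtain the sharp exponent.

Let $\psi$ be smooth, supported in $(-1/2,1/2)$ and equal to $1$ on $[-0.3,0.3]$. Let $\psi_i$ be smooth, supported in $(i-1/2,i+3/2)$ and equal to $1$ on $[i-0.3,i+1.3]$. For $i=B-1$, extend both intervals to $+\infty$. The selector of cell $q$ in array $w$ is
$$\mathrm{sel}_{w,q}=\psi(Y_j-\nu(w))\ \psi_{i_j}(t_j)\prod_{l<j}\psi^{\rm per}(t_l-i_l)\prod_b\psi^{\rm per}(U_{w,b}-q_b).$$
Here $\psi^{\rm per}$ is the periodization of $\psi$. Its period is $B^{1/3}$ for clocks with $l>j_0$, and $B$ otherwise. For a fixed level and parity of $i_j$, the selectors have disjoint supports.

**Reading cells.** For each level, parity and sign position within a cell, add a variable $z$ of that level. Its target is $T_z=\sum\bar X_e\,\mathrm{sel}_{w,q}$. The sum runs over the cells of that level and parity, and $e$ is the chosen sign of the cell. Put $T_z^0=\sum\mathrm{sel}_{w,q}^2$. There are $d=O(\log B)$ variables in all.

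Let $\bar\beta(u)=\sum_{i=0}^{B-1}\beta(u-i)$, and define $\bar\chi$ in the same way. Rewrite $\varphi$ in terms of the cells nearest to the registers:

- Write $a_w$ as $\prod_b\bar\beta(U_{w,b})$ times the flag of that cell.
- In $a_wb_{w^-}$, take $q_{w^-}$ from the same cell.
- In $a_{w^-}e_wb_w$, take $q_w$ to be the XOR of the shares in the predecessors' cells.

This does not change $\varphi$, since each product vanishes unless the cells used are key cells.

Next replace each bit by $(1+\varsigma(z)\varsigma(z'))/2$. Here $z,z'$ are its two variables, and $\varsigma$ is a smooth function equal to the sign outside $(-1/2,1/2)$. Call the result $\Phi$. It does not depend on the input, and its sums over prefixes collapse into products of factors $\bar\chi(t_l)$.

Whenever a cell is used and the addresses are accurate, its selector equals $1$. So, under (5),
$$\Phi=\varphi\quad\text{wherever all }|z-T_z|\le\tfrac14\text{ and all }\tfrac{h_l}{h_j}|y_{j,l}-\vartheta(t_l)|\le\tfrac2B.\tag{8}$$

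Finally, let $\zeta$ be a smooth even cutoff that equals $1$ on $[-2,2]$ and decreases to $0$ at $\pm4$. Put $K_j=B^{c-15}A_j$ and $W=\frac1{2B}\sum_vx_v^2\,(1-\zeta(v/B))$. Define
$$F=\Phi-\sum_j\frac{K_j}2\Big[\sum_{z\text{ of level }j}(z^2-2zT_z+T_z^0)+\sum_{j_0<l<j}\frac{h_l^2}{h_j^2}\big(y_{j,l}-\vartheta(t_l)\big)^2\Big]-W.$$
Only the terms $K_jzT_z$ depend on the input, and they are linear in it. Hence $F$ is a public function plus one function known to each player.

**Lemma 6.** Assume (5). At any point of the box with $|\nabla F|\le\eta$, the register of the final word rounds to the final key.

*Proof.* Write $z^2-2zT_z+T^0_z=(z-T_z)^2+(T_z^0-T_z^2)$. With respect to $Y_j$, the clocks and the registers, $T_z$ has derivatives $O(1)$. By (5), $T_z^0-T_z^2$ has derivatives $O(B^{1-c})$.

All targets lie in $[-2B,2B]$, so $W$ can only push a variable toward its target. The derivatives of $F$ in $z$ and $y_{j,l}$ therefore give
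$$K_j|z-T_z|\le|\partial_z\Phi|+\eta h_j,$$
$$K_j\tfrac{h_l}{h_j}|y_{j,l}-\vartheta(t_l)|\le\eta h_j+\tilde O\big(K_j\max_z|z-T_z|+A_jB^{-14}\big),$$
where $z$ has level $j$.

On the box, $|\partial_z\Phi|\le A_jB^{O(1)}$ with an exponent independent of $c$. For large $c$, the conditions in (8) thus hold strictly. So $\Phi=\varphi$ in a neighborhood, and $\partial_z\Phi=0$. Both right-hand sides above are then $\tilde O(A_jB^{-14})$.

The penalties of level $j$ now contribute $\tilde O(A_jB^{-14}h_l/h_j)\le\tilde O(A_lB^{-14})$ to the derivative in a clock or register of level $l\le j$. Lemma 5 applies with $f_v=\partial_vW$. ∎

### 4.4 Proof of Theorem 2: from functions to points

A *ridge mixture* is a function $E(x)=\int g_\omega(\langle u_\omega,x\rangle)\,d\omega$, where the $u_\omega$ are unit vectors. For a given representation, write $[E]_p=\int\sup|g_\omega^{(p)}|\,d\omega$.

Treat the root as player $0$, who has no private input. Put $m_0=1/3$ and $m_i=1/(3N_i)$, so that $\sum_im_i=1$. Let $J(x)=\sqrt{1+B^{-8}|x|^2}$. The next lemma is proved in Appendix A.

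**Lemma 7.** With probability $1-o(1)$, each player $i\ge0$ can compute a ridge mixture $E_i$ with $[E_i]_2\le1/2$ and $[E_i]_0+[E_i]_1\le1/(4B)$, such that the following holds. Put $G_i=(1-1/B)|x|^2/2+E_i$, and define $\tilde F$ on the open unit ball by
$$1+B^{-8}\tilde F=\Big(1+B^{-8}\sum_im_iG_i\Big)\Big/J.$$
Then $\tilde F=F$ on the box, and $|\nabla\tilde F|>\eta$ outside the box.

Put $\epsilon_0=B^{-12}\eta^2$. For an absolute constant $c''$, our definitions give
$$\epsilon_0\ge B^{-c''}B^{-\frac23(\ell-j_0)}/s.\tag{9}$$

**Lemma 8.** Without communicating, the players can construct data sets such that, with probability $1-o(1)$, every $\epsilon_0$-stable $\alpha$-approximation for their union reveals the final key.

*Proof.* A player for whom the construction of Lemma 7 fails uses the empty set. Assume that no player fails and that (5) holds. We first take $k=2$.

*The data.* Add $\frac12\sup|g_\omega''|\,\tau^2$ to each ridge $g_\omega(\tau)$ of $E_i$. These additions form a quadratic bounded by $|x|^2/4$. What remains of $(1-1/B)|x|^2/2$ is a sum of $d$ convex quadratic ridges. So $G_i$ is a mixture of convex ridges with $[G_i]_2\le2d$.

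Continue each ridge linearly outside $[-1,1]$. The result has the form
$$\bar G_i(x)=o_i+\langle v_i,x\rangle+\int|\langle u,x\rangle-t|\,d\sigma_i(u,t),$$
with $|u|=1$, $|t|\le1$, $|v_i|\le1$ and $o_i=O(d)$. Along each ridge $g$, the positive measure $\sigma_i$ has density $g''/2$.

We have $\bar G_i=G_i$ on the unit ball, and convexity gives $\langle\nabla\bar G_i,x\rangle\le\langle\nabla G_i,x\rangle$ everywhere. Thus $\bar G=\sum_im_i\bar G_i$ satisfies
$$\langle\nabla\bar G(x),x\rangle\le\big(1-\tfrac1{2B}\big)|x|^2\quad\text{for }|x|\ge1.\tag{10}$$

Player $i$ creates two kinds of weighted points in $\mathbb R^{d+1}$:

- *anchors* $\pm(B^{-4}v_i,\ 1+B^{-8}o_i)$, each of weight $m_i$;
- *light points* $\pm(Bu,\ -B^{-3}t)$, each sign weighted by the measure $m_iB^{-5}\sigma_i$.

Let $H(\theta)=\frac12\int|\langle p,\theta\rangle|$, integrated over all the data. For $\theta=(B^{-4}x,1)$ with $|\theta|\le2$,
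$$H(\theta)=1+B^{-8}\bar G(x),\qquad\nabla H(\theta)=\big(B^{-4}\nabla\bar G(x),\ 1+O(dB^{-8})\big).\tag{11}$$
For such $\theta$, the light weight has density $O(d/B^2)$ with respect to $\langle p,\theta\rangle$.

Each player now discretizes its measure symmetrically, using $n^{O(1)}$ points of a common weight with $O(\log n)$-bit coordinates. We require the total light weight to be preserved within $m_i\sqrt{\epsilon_0}$. We require the same for the weight and first moment of every open or closed halfspace bounded by $\langle p,\theta\rangle=\tau$, for $\theta$ as above and $|\tau|\le1/2$. A large sample of the light points achieves this by Lemma 1. The density bound makes rounding harmless, and scaling gives integer data.

*Stable solutions.* The centers $(0,\pm1)$ cost $O(dB^{-3})$. So an $\alpha$-approximation has cost $o(1)$ and centers $z_\pm=(0,\pm1)+o(1)$. Its clusters have weights $n_\pm=1+o(1)$.

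Let $S$ be the first moment of the positive cluster. By symmetry, the two means are $\pm S/n_\pm$. Stability gives $z_\pm=\pm S/n_\pm+O(\sqrt{\epsilon_0})$. Write the bisector as $\langle p,\theta\rangle=\tau$ with $\theta=(B^{-4}x,1)$. Then $S$ is within $O(\sqrt{\epsilon_0})$ of a multiple of $\theta$, and
$$|\tau|=O\big(|n_+-n_-|+\sqrt{\epsilon_0}\big).$$

Opposite points lie in opposite clusters unless they are in the slab $|\langle p,\theta\rangle|\le|\tau|$. This slab has weight $O(d|\tau|/B^2+\sqrt{\epsilon_0})$, which therefore bounds $|n_+-n_-|$. Since $d/B^2=o(1)$, both $\tau$ and the weight of the slab are $O(\sqrt{\epsilon_0})$.

All points have norm $O(B)$, so $S=\nabla H(\theta)+O(B\sqrt{\epsilon_0})$. For some scalar $\kappa$ we obtain
$$\nabla H(\theta)=\kappa\theta+O(B\sqrt{\epsilon_0}).\tag{12}$$
By (11), $\kappa=1+o(1/B)$ and $\nabla\bar G(x)=\kappa x+o(1/B)$. With (10), this forces $|x|<1$.

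On the unit ball, $H(\theta)/|\theta|=1+B^{-8}\tilde F(x)$. Since $H$ is homogeneous, the gradient of $H/|\theta|$ is the part of $\nabla H$ orthogonal to $\theta$, divided by $|\theta|$. So (12) gives $|\nabla\tilde F(x)|=O(B^5\sqrt{\epsilon_0})\le\eta$. Lemmas 7 and 6 now recover the key from $x$.

For $k>2$, the root adds $k-2$ points of weight $1$, at distance at least $10B$ from the origin and from each other. Each needs its own center, and these centers attract no other points. ∎

### 4.5 Proof of Theorem 2: placing the players

First, $\Omega(n)$ bits are necessary. Give the root $k$ fixed distinct points and leave the other nodes empty. A correct output consists of exactly these points. Suppose some node is contacted with probability below $1/2$. Giving it one distant point then makes the protocol err with probability at least $0.4$.

**Parameters.** Let $B$ be the largest power of eight below $n^{\delta'}$, for a sufficiently small $\delta'>0$. Put $c_0=c''+10c+10$. Take $r$ attaining the maximum in $\mathcal C$, and write its value as $rs^*$, where
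$$s^*=\min\big\{1/\epsilon,\ \mathcal N(r)^{2/5}(D/r)^{1/5}\epsilon^{-3/5}\big\}.$$
It suffices to prove a lower bound of $rs^*/B^{O(1)}$.

Replacing $r$ by $\max(1,\lfloor r/B^{c_0}\rfloor)$ loses a factor $B^{O(1)}$ and ensures $\mathcal N(r)\ge B^{c_0}$. We may also assume $rs^*\ge B^{c_0}n$, since otherwise the bound $\Omega(n)$ is enough. Then
$$N^*:=s^*(\epsilon s^*)^{3/2}\sqrt{r/D}=\min\big\{\epsilon^{-1}\sqrt{r/D},\ \mathcal N(r)\big\}\ge B^{c_0}.$$
Choose
$$j_0=\big\lfloor\log_B\sqrt{D/r}\big\rfloor+1,\qquad\ell-j_0=\big\lfloor\log_B(\epsilon s^*)^{-3/2}\big\rfloor+1,\qquad N=\lfloor N^*B^{-c''-3}\rfloor.$$
Since $\epsilon\ge n^{-a}$, both $\ell$ and $\mu$ are bounded. Moreover,
$$N\ge B^{10c},\qquad s^*B^{-c''-4}\le s\le s^*B^{-c''-1},\qquad B^\mu\ge\frac{sr}{B^3D}\ge B.$$
By (9), $\epsilon\le\epsilon_0$. So Lemma 8 applies to the output of the protocol.

**Terminals.** The graph has $4B^{10c}$ nodes at pairwise distance at least $D'=\max(1,\lfloor D/(4B^{10c})\rfloor)$. Call them far candidates. The near candidates are $\mathcal N(r)$ nodes at pairwise distance at least $r$. Put $D_1=\lceil D'/2\rceil$ and $r_1=\min(r,D_1)$.

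Say that a near and a far candidate conflict if their distance is less than $D_1$. Each near candidate has at most one conflict. Keep the half of the far candidates with the fewest conflicts, and discard the near candidates that conflict with them. At least half of the near candidates remain.

Take balls of radius less than $D_1/2$ around the far survivors and less than $r_1/2$ around the near survivors. These balls are disjoint. Place the players at survivors whose balls do not contain the root.

**Simulation.** Choose the radius of each ball uniformly among the permitted nonnegative integers. If the protocol sends $Q$ bits, the expected traffic across the boundaries is $O(Q/r_1)$ for the near balls and $O(Q/D_1)$ for the far balls.

Each player simulates its own ball, and everyone simulates the remaining nodes, which have no private input. When a message enters a ball, its player runs the ball until no internal message is pending. It then writes the outgoing messages and their edges on the blackboard. This costs $O(\log n)$ times the boundary traffic.

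By Lemma 8, the players find the final key with probability $0.9-o(1)$. Lemma 4 now implies
$$Q\log n=\Omega\big(\min\{r_1sB^{-2c-10},\ D_1B^{\mu-10}\}\big)\ge rs^*/B^{O(1)}.$$
The exponent is absolute, so taking $\delta'$ small enough proves Theorem 2. ∎

## 5 Additional Related Work

Pokojovy, Jobe and Lacoste-Julien [19] study the convergence of Lloyd's algorithm by viewing it as a Frank–Wolfe method. Vardhan et al. [20] analyze distributed Lloyd iterations with local steps. These works analyze particular algorithms, while Theorem 2 concerns all protocols.

Our sampling distribution is standard sensitivity sampling [11]. Dividing the sample among the nodes according to their local costs follows [5]. Estimator (2) is a form of variance reduction [15], nested as in Zhou, Xu and Gu [21]. The center deletion in Lemma 2 is in the spirit of Ostrovsky et al. [18]. Our additions are the treatment of cluster boundaries for worst-case data and the placement of the samples on nets of the graph.

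Babichenko, Dobzinski and Nisan [3] proved communication lower bounds for local search, and Babichenko and Rubinstein [4] did so for potential games. From [4] we take the idea of alternating auxiliary variables that report local information. Potentials that lead forward on a hidden path and backward off it appear in Hubáček and Yogev [14]. The recursive reuse of registers resembles Bennett's pebbling [7].

The Fourier approach to ridge mixtures is due to Barron [6]. The accounting at the start of Lemma 4 follows work on distributed estimation [8, 1]. Averaging over cuts is a standard tool for network lower bounds [17].

## References

[1] J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

[2] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

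[3] Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. *STOC*, 2019.

[4] Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. *FOCS*, 2020.

[5] M. F. Balcan, S. Ehrlich, and Y. Liang. Distributed k-means and k-median clustering on general topologies. arXiv:1306.0604, 2013.

[6] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

[7] C. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 1989.

[8] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[9] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn, and O. A. Sheikh-Omar. Improved coresets for Euclidean k-means. arXiv:2211.08184, 2022.

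[10] V. Cohen-Addad, L. Wang, D. Woodruff, and S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.

[11] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

[12] G. Forman and B. Zhang. Distributed data clustering can be efficient and exact. *SIGKDD Explorations*, 2000.

[13] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[14] P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

[15] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[16] Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.

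[17] A. Chattopadhyay, J. Radhakrishnan, and A. Rudra. Topology matters in communication. *FOCS*, 2014.

[18] R. Ostrovsky, Y. Rabani, L. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. *FOCS*, 2006.

[19] M. Pokojovy, J. M. Jobe, and S. Lacoste-Julien. Lloyd's K-means clustering algorithm is Frank-Wolfe in disguise. arXiv:2607.25190, 2026.

[20] H. Vardhan, H. Zhu, A. Ghosh, and A. Mazumdar. LocalKMeans: Convergence of Lloyd's algorithm with distributed local iterations. arXiv:2505.18420, 2025.

[21] D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## Appendix A: Proofs for Section 4

Let $\Omega_j$ be the part of the closed unit ball in which every variable of level at most $j$ lies in $[-4B,4B]$. Put $|\xi|_j=B^{-1}\sup_{x\in\Omega_j}|\langle\xi,x\rangle|$. Since $\Omega_j$ contains the ball of radius $Bh_j$, we have $|\xi|\le|\xi|_j/h_j$.

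A *level-$j$ expansion* of $f$ is an identity
$$f(x)=\int\phi_\omega(Y_j)\,e^{\mathrm i\langle\xi_\omega,x\rangle}\,d\omega\qquad\text{on }\Omega_j.$$
Each $\phi_\omega$ is either a constant of modulus at most $1$, or a sum $\sum_{0\le\nu<B^\ell}c_\nu\psi(\cdot-\nu)^o$ with $|c_\nu|\le1$ and $o\in\{1,2\}$. The *weight* of the expansion is $\int(1+|\xi_\omega|_j)^5d\omega$. Weights are submultiplicative, provided at most one factor uses nonconstant $\phi_\omega$.

The next lemma shows that arbitrary dependence on the integer part of $Y_j$ costs almost nothing.

**Lemma 9.** A real function with a level-$j$ expansion of weight $\mathcal W$ agrees on $\Omega_j$ with a ridge mixture $E$ satisfying $[E]_p\le B^{O(1)}\mathcal W/h_j^p$ for $p=0,1,2$.

*Proof.* Terms with constant $\phi_\omega$ are already ridges. For another term, let $V=B(1+|\xi|_j)$ and $v=\langle\xi,x\rangle/V$, so that $|v|\le1$ on $\Omega_j$. Put $f_0(Y,v)=\psi(Y)^o\zeta(v)e^{\mathrm iVv}$. Fourier inversion in polar coordinates gives
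$$f_0(Y,v)=\int_0^\pi g_\theta(Y\cos\theta+v\sin\theta)\,d\theta,\qquad g_\theta(\tau)=\frac1{4\pi^2}\int_{\mathbb R}|t|\,\hat f_0(t\cos\theta,t\sin\theta)\,e^{\mathrm it\tau}\,dt.$$

The function $\hat f_0$ and its first two derivatives are $O(V^5(1+|t|)^{-5})$. So for $p\le2$, the function $|t|t^p\hat f_0$ and its second distributional derivative have total mass $O(V^5)$. Hence $|g_\theta^{(p)}(\tau)|=O(V^5/(1+\tau^2))$.

On $\Omega_j$, our term equals $\sum_\nu c_\nu f_0(Y_j-\nu,v)$. In direction $\theta$, its ridge is $\sum_\nu c_\nu g_\theta(\tau-\nu\cos\theta)$. This ridge and its first two derivatives are $O(V^5\min\{B^\ell,1/|\cos\theta|\})$. The integral of that bound over $\theta$ is $O(V^5\log B)$.

The linear form $Y_j\cos\theta+v\sin\theta$ has Euclidean norm at most $2/h_j$. Normalizing it and taking real parts proves the lemma. ∎

**Proof of Lemma 7.** We bound the weights of the terms of $F+W$, and then handle $W$ separately.

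*Elementary factors.* A function of one variable whose derivatives up to order seven are bounded by $B^{O(1)}$ on $[-5B,5B]$ has weight $B^{O(1)}$. This follows by multiplying it by a cutoff. The factors $\bar\beta$ and $\bar\chi$ have weight $O(\log B)$, by the $L_1$ bound for the Dirichlet kernel. Fixed smooth functions of period $1$ have weight $O(1)$. On the unit ball, $|x|^2$ has weight $O(d)$, so the power series of $J$ has weight at most $2$.

*Public terms.* The part of $\Phi$ with coefficient $A_j$ is a sum of $B^{O(1)}$ products, with coefficients $A_jB^{O(1)}$. Each product has boundedly many factors $\bar\beta$ or $\bar\chi$, and an absolute number of other one-variable factors. This part thus has an expansion of level $\min(j,\ell)$ and weight $A_jB^{O(1)}$.

Similarly, $K_j(z^2+T^0_z)$ has level $j$ and weight $K_jB^{O(1)}$. The penalty for $y_{j,l}$ has level $l$ and weight $K_j(h_l/h_j)^2B^{O(1)}$.

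*Private terms.* Fix a player, a variable $z$ of level $j$, the digit $i_j$ and the value $\nu(w)$. The remaining factors of the selectors are periodic. Let $Q_j$ be the number of cells in one period. Then
$$Q_j\le sB^{\,j-2j_0}\quad(j\le j_0),\qquad Q_j=B^{\,\ell+\frac23-\frac23(j-j_0)}\quad(j>j_0).$$

By our encoding, the player's signs $X_q$ in these cells are independent and uniform. By Hoeffding's inequality, with probability $1-o(1)$ every such table of every player satisfies
$$\Big|\sum_qX_qe^{-\mathrm i\langle\xi,q\rangle}\Big|\le B\sqrt{Q_j}$$
for every $\xi$ in the dual of the period lattice.

The Fourier coefficient at $\xi$ of the periodic function is then at most $BQ_j^{-1/2}\prod_b|\hat\psi(\xi_b)|$, uniformly in $\nu$. The dual lattice has density $O(Q_j)$, and $\hat\psi$ decays rapidly. Summing over $\xi$ gives an expansion of weight $O(B\sqrt{Q_j})$ that covers all values of $\nu$ at once.

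So the level-$j$ terms of player $i$, divided by $m_i$, have weight at most
$$B^{O(1)}K_j\sqrt{N_iQ_j}\le B^{O(1)-c'}h_j^2.$$
To check the inequality, use $K_j\le B^{O(1)-c'}s^{-1/2}B^{j_0-j}$.

- At far levels, $N_i=B^{O(1)}$, $h_j=B^{-2}$ and $\sqrt{Q_j}\le s^{1/2}B^{j/2-j_0}$.
- At near levels, $\sqrt{NQ_j}=s^{1/2}B^{(1-j+j_0)/3}$ and $h_j^2=B^{-4-\frac43(j-j_0)}$.

The same inequality shows that $K_j\le B^{O(1)-c'}h_j^2$. So the public terms of each level $j$ also have weight at most $B^{O(1)-c'}h_j^2$.

*Assembly.* Let $f_{i,j}$ be the sum of player $i$'s terms of level $j$. Choose $c'$ large and apply Lemma 9 to $Jf_{i,j}/m_i$. This gives ridge mixtures $E_{i,j}$ that agree with these functions on $\Omega_j$ and satisfy $[E_{i,j}]_p\le B^{-2}h_j^{2-p}$.

Set $E_i=\sum_jE_{i,j}$. To $E_0$, also add $1/m_0$ times a ridge representation, valid on the unit ball, of
$$\Big[B^8(J-1)-\frac{|x|^2}2\Big]+\frac{(1-J)|x|^2}{2B}+\frac J{2B}\sum_vx_v^2\,\zeta(v/B).$$

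By their power series, the first two terms have $[\cdot]_p=O(d^2B^{-8})$. For $v$ of level $j$, the Fourier transform of $x_v^2\zeta(v/B)$ has $p$-th absolute moment $O((Bh_j)^{2-p})$. Since $Bh_j\le1/B$, the last term has $[\cdot]_2=O(d/B)$ and $[\cdot]_0+[\cdot]_1=O(d/B^2)$. This proves the stated bounds on $E_i$.

Substituting into the definition of $\tilde F$ gives
$$\tilde F=\sum_j\Big(\sum_im_iE_{i,j}\Big)\Big/J-W,$$
which equals $F$ on the box.

At a point outside the box, choose a variable $v$ with $|v|\ge4B$ whose level $j$ is least. The terms of level below $j$ equal the original terms there and do not depend on $v$. The other terms contribute $O(B^{-2}h_j)$ to the derivative in $x_v$. The derivative of $W$ has magnitude $|x_v|/B\ge4h_j$. Since $A_\ell\le h_\ell^2$, we have $\eta\le h_\ell\le h_j$. Hence $|\nabla\tilde F|>\eta$. ∎
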